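\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks]{hyperref}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{Diffusion parameter estimation for aggregation equations:\\ a short proof by Girsanov weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the error bound of Huang, Liu and Lu for estimating the diffusion parameter $\nu$ of a particle system with regularized Newtonian interaction from partial, discrete observations. Each particle receives its own Girsanov weight. The weighted particles satisfy an exact product formula, and the mean-field analysis reduces to one Chernoff bound and one Gronwall inequality. The proof works on every time interval on which the limiting density is bounded, and it enlarges the range of the cut-off index from $\delta<1/d$ to $\delta<1/(d-1)$. We also correct the dependence of the bound on small $\nu$.
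\end{abstract}
{\small {\bf Keywords:} Parameter estimation, Keller--Segel equation, mean-field limit, Girsanov transform, concentration inequality.}

\section{Introduction}

Models of swarming and chemotaxis often describe many identical agents that interact in pairs and are perturbed by noise. To calibrate such a model one has to recover the noise level from data, which usually consist of a few agents seen at finitely many times. Huang, Liu and Lu \cite{HLL} studied this problem for a singular interaction and bounded the error of the quadratic variation estimator. The purpose of this article is to prove their theorem by a much shorter argument.

Let $d\geq2$. The attractive or repulsive Newtonian kernel and its regularization are
\begin{equation*}
F(x)=\mp\frac{C_*x}{|x|^d},\qquad F^N=F*\psi_N,\qquad \psi_N(x)=N^{d\delta}\psi(N^\delta x),
\end{equation*}
where $C_*=1/|\mathbb S^{d-1}|$, $\psi\in C_0^\infty(\RR^d)$ is a radial probability density and $\delta>0$ is the cut-off index. The positions of the $N$ agents solve
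\begin{equation}\label{particle}
dX_i^t=b_i^t\,dt+\sqrt{2\nu}\,dB_i^t,\qquad b_i^t:=\frac1{N-1}\sum_{j\neq i}F^N(X_i^t-X_j^t),\qquad i=1,\dots,N.
\end{equation}
The $B_i$ are independent Brownian motions, and the $X_i^0$ are i.i.d.\ with density $\rho_0\in L^1\cap L^\infty(\RR^d)$ and independent of the $B_i$. The associated mean-field equation is the aggregation equation
\begin{equation}\label{KS}
\partial_t\rho=\nu\Delta\rho-\nabla\cdot(u\rho),\qquad u_t:=F*\rho_t,\qquad \rho|_{t=0}=\rho_0.
\end{equation}
We assume that it has a solution on $[0,T]$ consisting of probability densities with
\begin{equation}\label{bound}
\sup_{t\in[0,T]}\norm{\rho_t}_\infty\leq C_{\rho_0}.
\end{equation}
As in \cite[Section 2.1]{HLL}, constants depend on the initial data through the bound $C_{\rho_0}$. On the local existence interval used there, this bound is a function of $\norm{\rho_0}_{L^1\cap L^\infty}$.

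The proof in \cite{HLL} follows the trajectory method of Lazarovici and Pickl \cite{LP}. It couples \eqref{particle} to independent particles, proves laws of large numbers for the force and for a majorant of its gradient, extends them to all times through a fine grid, and estimates the maximal distance between the two systems. The Lipschitz constant in the last step is of order $\log N$, which costs a factor $N^{CT}$.\footnote{The function $e(t)=N^{-\lambda}(N^{Ct}-1)$ satisfies the hypotheses of \cite[Lemma 2.7]{HLL}, so that lemma needs the restriction $CT\leq\lambda-\delta$. No result of \cite{HLL} is used below.} Ca\~nizares Garc\'ia and Pickl \cite{CP} use Brownian smoothing to handle this logarithm for the subcritical planar Keller--Segel model. Carrillo, Guo and Holzinger \cite{CGH}, building on the stopping time argument of \cite{CHJ}, treat $d\geq3$ with a cut-off index below a threshold that depends on $T$. The semigroup method of Olivera, Richard and Toma\v{s}evi\'c \cite{ORT} avoids the coupling. It rests on estimates of stochastic convolutions in function spaces, assumes moments of the initial data, and reaches $\delta<\frac1{2(d-1)}$ for Newtonian kernels.

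Our argument is closer to the proofs of propagation of chaos by change of measure, such as those of Lacker \cite{La} and Jabir \cite{Ja}. Transforming only some of the particles is an idea of Jabir, Talay and Toma\v{s}evi\'c \cite{JTT}. It was developed in \cite{To,CRT} for kernels locally in $L^q$ with $q>d$, a class that does not contain $F$. Empirical measures in which each particle carries its own likelihood ratio were used by dos Reis, Smith and Tankov \cite{RST} for importance sampling, with deterministic changes of drift. What appears to be new here is to let the weights remove the random interaction error itself, to derive concentration from their product formula, and to close the estimate on the weights.

Suppose that the first $K$ agents are observed at the times $t_n=n\Delta t$, $0\leq n\leq M$, where $\Delta t=T/M$. The estimator of \cite{HLL} is
\begin{equation}\label{estimator}
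\widehat\nu:=\frac1{2dKT}\sum_{i=1}^K\sum_{n=0}^{M-1}\big|X_i^{t_{n+1}}-X_i^{t_n}\big|^2.
\end{equation}
We regard $d$, $\delta$ and $\psi$ as fixed, and do not record the dependence of constants on them.

\begin{thm}\label{main}
Let $\rho$ solve \eqref{KS} on $[0,T]$ and satisfy \eqref{bound}. Let $0<\delta<\frac1{d-1}$ and put $\Lambda:=1+C_*+C_{\rho_0}$. For every $\alpha>0$ there is an $N_0$, depending only on $\nu$, $\alpha$, $T$ and $C_{\rho_0}$, such that
\begin{equation}\label{maineq}
\PP\Big(|\widehat\nu-\nu|\leq2\Lambda\,\nu^{\frac12}\Delta t^{\frac12}+\Lambda^2\Delta t+\gamma\nu\Big)\geq1-N^{-\alpha}-2e^{-\frac{dKM\gamma^2}8}
\end{equation}
for all $N\geq N_0$, $1\leq K\leq N$, $M\geq1$ and $\gamma\in(0,1)$.
\end{thm}

For comparison, \cite[Theorem 1.1]{HLL} states, for $\delta<\frac1d$ and with the same probability, that
\begin{equation}\label{HLLeq}
|\widehat\nu-\nu|\leq C_\alpha\nu^{\frac12}\Delta t^{\frac12}\big(1+\nu^{\frac12}N^{-\delta}\log N\big)+\gamma\nu.
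\end{equation}
Theorem \ref{main} gives \eqref{HLLeq}, even without the logarithmic term, with
\begin{equation*}
C_\alpha=2\Lambda+\Lambda^2\quad\text{if }\Delta t\leq\nu,\qquad\qquad
C_\alpha=2\Lambda+\Lambda^2(T/\nu_0)^{\frac12}\quad\text{if }\nu\geq\nu_0>0.
\end{equation*}
Every $\nu$ and $\Delta t$ is therefore covered. There is one difference: in \cite{HLL} the constant $C_\alpha$ is said to be independent of $\nu$ without restriction. The passage from (18) to (20) in that paper uses a lower bound on $\nu$, and Remark \ref{counter} shows that uniformity as $\nu/\Delta t\to0$ is false. The term $\Lambda^2\Delta t$ in \eqref{maineq} corrects this.

As in \cite{HLL}, we start by comparing $\widehat\nu$ with its drift-free version
\begin{equation*}
\nu_{K,N}:=\frac1{2dKT}\sum_{i=1}^K\sum_{n=0}^{M-1}2\nu\big|B_i^{t_{n+1}}-B_i^{t_n}\big|^2.
\end{equation*}
The triangle inequality in $\RR^{dKM}$ and the Cauchy--Schwarz inequality give
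\begin{equation*}
\big|\widehat\nu^{\frac12}-\nu_{K,N}^{\frac12}\big|^2\leq\frac1{2dKT}\sum_{i=1}^K\sum_{n=0}^{M-1}\Big|\int_{t_n}^{t_{n+1}}b_i^t\,dt\Big|^2\leq\frac{\Delta t}{2d}\,\I^2,\qquad
\I:=\max_{i\leq N}\Big(\frac1T\int_0^T|b_i^t|^2dt\Big)^{\frac12}.
\end{equation*}
Since $|x^2-y^2|\leq2y|x-y|+|x-y|^2$ for $x,y\geq0$, we have for $\gamma\in(0,1)$
\begin{equation}\label{split}
|\nu_{K,N}-\nu|\leq\gamma\nu\quad\Longrightarrow\quad|\widehat\nu-\nu|\leq2\I\,\nu^{\frac12}\Delta t^{\frac12}+\I^2\Delta t+\gamma\nu.
\end{equation}
The left side concerns a chi-squared variable, so the real task is to bound $\I$.

We do this in Section 2. Section 3 completes the proof of Theorem \ref{main}, and Section 4 treats bounded Lipschitz kernels.

\section{Mean-field limit by weights and control of the interaction}

We shall show that the interaction errors
\begin{equation*}
D_i^t:=b_i^t-u_t(X_i^t)
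\end{equation*}
are small. Let $Z_i$ be the Girsanov weight that removes $D_i$ from the drift of particle $i$. The weighted empirical force is close to $u$, so $D_i$ is controlled by the differences $Z_j-1$. In turn, $Z_j-1$ is a stochastic integral of $D_j$. Gronwall's inequality closes this loop.

\subsection{Preliminaries}

\textbf{Notation.} The letter $C$ denotes constants that may change from line to line and do not depend on $N$, $i$ or $t$. We write $G_t$ for the kernel of $e^{\nu t\Delta}$. Equation \eqref{KS} is used only in its mild form
\begin{equation}\label{mild}
\rho_t=G_t*\rho_0-\int_0^t\nabla\cdot\big(G_{t-s}*(u_s\rho_s)\big)\,ds.
\end{equation}
The following two lemmas are classical.

\begin{lem}\label{kernel}
For $t\in[0,T]$ the following bounds hold.
\begin{enumerate}[(i)]
\item $|F^N|\leq|F|$ and $|F^N|\leq CN^{(d-1)\delta}$.
\item $\norm{u_t}_\infty\leq C_*+C_{\rho_0}$, and $\norm{\,|F|^p*\rho_t}_\infty\leq C(p,C_{\rho_0})$ for $1\leq p<\frac d{d-1}$.
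\item $|u_t(x)-u_t(y)|\leq Cr\log\frac1r$ for $r=|x-y|\leq\frac12$, and $\norm{F^N*\rho_t-u_t}_\infty\leq CN^{-\delta}\log N$ for large $N$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The field $F^N$ is radial with divergence $\mp\psi_N$, so $F^N(x)=F(x)\int_{|y|\leq|x|}\psi_N(y)\,dy$. The integral is at most $\min\{1,C(N^\delta|x|)^d\}$.

(ii) Splitting at the unit sphere gives $|F|^p*\rho_t\leq C_{\rho_0}\int_{|x|\leq1}|F|^p\,dx+C_*^p$. The integral is finite, and it equals $1$ when $p=1$.

(iii) In $\int|F(x-z)-F(y-z)|\rho_t(z)\,dz$, the region $|x-z|\leq2r$ contributes at most $5C_{\rho_0}r$. Elsewhere the difference is at most $Cr|x-z|^{-d}$, which contributes at most $Cr(C_{\rho_0}\log\frac1r+1)$. The last claim follows because $F^N*\rho_t=\psi_N*u_t$.
\end{proof}

By (ii), (iii) and Osgood's theorem, the equation $y(t)=w(t)+\int_0^tu_s(y(s))\,ds$ has exactly one solution for every continuous path $w$, and $y|_{[0,t]}$ is a continuous function of $w|_{[0,t]}$. In particular the mean-field dynamics
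\begin{equation}\label{meanfield}
d\overline X^t=u_t(\overline X^t)\,dt+\sqrt{2\nu}\,dB^t,\qquad \overline X^0\sim\rho_0,
\end{equation}
has a solution that is unique pathwise and in law.

\begin{lem}\label{law}
The law of $\overline X^t$ is $\rho_t$.
\end{lem}
\begin{proof}
It\^o's formula for $s\mapsto G_{t-s}*\varphi(\overline X^s)$, $\varphi\in C_0^\infty$, shows that the laws of $\overline X^t$ satisfy \eqref{mild} with the same field $u$. Since $\norm{\nabla G_s}_1\leq Cs^{-1/2}$, their total variation distance $h(t)$ from $\rho_t$ obeys $h(t)\leq C\int_0^t(t-s)^{-1/2}h(s)\,ds$. Iterating once gives $h(t)\leq C\int_0^th(s)\,ds$, so $h=0$.
\end{proof}

\subsection{Mean-field limit for the weighted particles}

For fixed $N$ the processes $D_i$ are bounded. Define
\begin{equation*}
\mathcal E_i^t:=\exp\Big(-\frac1{\sqrt{2\nu}}\int_0^tD_i^s\cdot dB_i^s-\frac1{4\nu}\int_0^t|D_i^s|^2ds\Big),\qquad
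\tau:=T\wedge\inf\Big\{t:\max_i|\mathcal E_i^t-1|\geq\frac12\Big\}.
\end{equation*}
The \emph{weights} $Z_i^t:=\mathcal E_i^{t\wedge\tau}$ satisfy
\begin{equation}\label{weights}
\frac12\leq Z_i^t\leq\frac32,\qquad Z_i^0=1,\qquad dZ_i^t=-\frac{\one_{t<\tau}}{\sqrt{2\nu}}\,Z_i^t\,D_i^t\cdot dB_i^t.
\end{equation}
After time $\tau$ we let the particles follow the mean field. That is, we define $Y_i$ by
\begin{equation}\label{Y}
Y_i^t=X_i^0+\int_0^tu_s(Y_i^s)\,ds+\sqrt{2\nu}\,\widetilde B_i^t,\qquad
\widetilde B_i^t:=B_i^t+\frac1{\sqrt{2\nu}}\int_0^{t\wedge\tau}D_i^s\,ds.
\end{equation}
By uniqueness, $Y_i^t=X_i^t$ for $t\leq\tau$. The $Y_i$ need not be independent, but every subfamily becomes independent under its own weights.

\begin{lem}[Product formula]\label{product}
Let $S\subset\{1,\dots,N\}$ and $Z_S^t:=\prod_{j\in S}Z_j^t$. Under the probability measure $Z_S^T\,d\PP$, the processes $(Y_j)_{j\in S}$ are independent copies of $\overline X$. For $t\in[0,T]$ and bounded Borel $\Phi$,
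\begin{equation}\label{prod}
\EE\big[Z_S^t\,\Phi\big((Y_j^t)_{j\in S}\big)\big]=\int\Phi\big((y_j)_{j\in S}\big)\prod_{j\in S}\rho_t(y_j)\,dy_j.
\end{equation}
\end{lem}
\begin{proof}
We work in the filtration of the whole system. As the $B_j$ are independent, $Z_S$ is the stochastic exponential of $-(2\nu)^{-1/2}\sum_{j\in S}\int_0^{t\wedge\tau}D_j^s\cdot dB_j^s$. It is bounded, hence a martingale. By Girsanov's theorem, $(\widetilde B_j)_{j\in S}$ is a Brownian motion in this filtration under $Z_S^T\,d\PP$. It is therefore independent of the initial positions, whose law is unchanged because $Z_S^0=1$. The first claim now follows from \eqref{Y}. Lemma \ref{law} and the martingale property give \eqref{prod}.
\end{proof}

Formula \eqref{prod} is all that Chernoff's method needs. For a bounded Borel function $g$ set
\begin{equation*}
R_i^t(g):=\frac1{N-1}\sum_{j\neq i}Z_j^t\,g(Y_i^t-Y_j^t)-g*\rho_t(Y_i^t).
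\end{equation*}

\begin{proposition}[Consistency]\label{consistency}
Let $0<\theta\leq\frac14$, $0\leq g\leq(N-1)\theta^2$ and $g*\rho_t\leq A$. Then
\begin{equation*}
\EE\exp\Big(\frac{|R_i^t(g)|}{2\theta}\Big)\leq4e^{2A}.
\end{equation*}
In particular $\EE|R_i^t(g)|^k\leq4e^{2A}k!\,(2\theta)^k$ for every integer $k\geq1$.
\end{proposition}
\begin{proof}
Fix a sign and write
\begin{equation*}
\lambda=\pm\frac1{(N-1)\theta},\qquad x_j=\lambda Z_j^t\,g(Y_i^t-Y_j^t),\qquad \bar g=g*\rho_t,\qquad R=R_i^t(g).
\end{equation*}
Expand $\prod_{j\neq i}(1+x_j)=\sum_{S\not\ni i}\prod_{j\in S}x_j$ and apply \eqref{prod} to each set $S\cup\{i\}$. This gives
\begin{equation}\label{chernoff}
\EE\Big[Z_i^t\,e^{-(N-1)\lambda\bar g(Y_i^t)}\prod_{j\neq i}(1+x_j)\Big]=\int\Big(e^{-\lambda\bar g(y)}\big(1+\lambda\bar g(y)\big)\Big)^{N-1}\rho_t(y)\,dy\leq1,
\end{equation}
since $|\lambda\bar g|\leq\theta$ and hence $0\leq1+\lambda\bar g\leq e^{\lambda\bar g}$.

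We have $|x_j|\leq2\theta\leq\frac12$, and $\log(1+x)\geq x-x^2$ for $|x|\leq\frac12$. Moreover
\begin{equation*}
\sum_{j\neq i}x_j-(N-1)\lambda\bar g(Y_i^t)=\pm\frac R\theta,\qquad
\sum_{j\neq i}x_j^2\leq2\theta\sum_{j\neq i}|x_j|=2\big(\bar g(Y_i^t)+R\big)\leq2A+2|R|.
\end{equation*}
As $Z_i^t\geq\frac12$, \eqref{chernoff} implies $\EE\exp(\pm R/\theta-2|R|)\leq2e^{2A}$. Add the two inequalities and use $\frac1\theta-2\geq\frac1{2\theta}$.
\end{proof}

We now choose the parameters. Since $0<\delta<\frac1{d-1}$, we can fix $\kappa$ and then $p$ with
\begin{equation*}
0<\kappa<\kappa_*:=\min\Big\{\delta,\frac{1-(d-1)\delta}2\Big\},\qquad 1<p<\frac d{d-1},\qquad p(d-1)\delta<1-2\kappa.
\end{equation*}
Put $\theta=N^{-\kappa}$ and $g_0=|F^N|^p$, and let $g_1,\dots,g_{2d}$ be the positive and negative parts of the components of $F^N$. By Lemma \ref{kernel} there are $A\geq1$ and $N_1$, depending only on $\kappa$, $p$ and $C_{\rho_0}$, such that for $N\geq N_1$, $t\in[0,T]$ and $0\leq l\leq2d$,
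\begin{equation}\label{param}
\theta\leq\tfrac14,\qquad g_l\leq(N-1)\theta^2,\qquad g_l*\rho_t\leq A,\qquad \norm{F^N*\rho_t-u_t}_\infty\leq\theta.
\end{equation}
Thus Proposition \ref{consistency} applies to every $g_l$. In the rest of this subsection $N\geq N_1$, and $k$ is any even integer with $k\geq\frac p{p-1}$.

\begin{proposition}[Stability]\label{stability}
On the event $\{t<\tau\}$,
\begin{equation*}
|D_i^t|\leq2A\,W_i^t+\theta+\sum_{l=0}^{2d}|R_i^t(g_l)|,\qquad\text{where}\quad W_i^t:=\Big(\frac1{N-1}\sum_{j\neq i}|Z_j^t-1|^k\Big)^{\frac1k}.
\end{equation*}
\end{proposition}
\begin{proof}
On this event $X^t=Y^t$, so
\begin{equation*}
D_i^t=R_i^t(F^N)+(F^N*\rho_t-u_t)(Y_i^t)+\frac1{N-1}\sum_{j\neq i}(1-Z_j^t)F^N(Y_i^t-Y_j^t).
\end{equation*}
The first term is bounded by $\sum_{l=1}^{2d}|R_i^t(g_l)|$ and the second by $\theta$. By H\"older's inequality and $\frac1k+\frac1p\leq1$, the third is bounded by
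\begin{equation*}
W_i^t\Big(\frac1{N-1}\sum_{j\neq i}g_0(Y_i^t-Y_j^t)\Big)^{\frac1p}\leq W_i^t\big(2A+2|R_i^t(g_0)|\big)^{\frac1p}\leq2A\,W_i^t+|R_i^t(g_0)|.
\end{equation*}
Here we first used $1\leq2Z_j^t$, and then $A\geq1$ and $W_i^t\leq\frac12$.
\end{proof}

\begin{thm}[Convergence]\label{convergence}
There is a constant $C$, depending only on $k$, $A$, $\nu$ and $T$, such that for all $i$ and $t\in[0,T]$,
\begin{equation*}
\EE|Z_i^t-1|^k+\EE\big[\one_{t<\tau}|D_i^t|^k\big]\leq CN^{-\kappa k},\qquad \PP(\tau<T)\leq CN^{1-\kappa k}.
\end{equation*}
\end{thm}
\begin{proof}
Let $m(t):=\max_i\EE(Z_i^t-1)^k$. Since $\EE(W_i^t)^k\leq m(t)$, Propositions \ref{consistency} and \ref{stability} give
\begin{equation}\label{Dmoment}
\EE\big[\one_{t<\tau}|D_i^t|^k\big]\leq C\big(m(t)+\theta^k\big).
\end{equation}
Apply It\^o's formula to \eqref{weights}; all integrands are bounded. Using $x^{k-2}y^2\leq x^k+y^k$ for $x,y\geq0$ and then \eqref{Dmoment}, we get
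\begin{equation*}
\EE(Z_i^t-1)^k=\frac{k(k-1)}{4\nu}\int_0^t\EE\big[\one_{s<\tau}(Z_i^s-1)^{k-2}(Z_i^s)^2|D_i^s|^2\big]\,ds\leq C\int_0^t\big(m(s)+\theta^k\big)\,ds.
\end{equation*}
Gronwall's inequality yields $m(t)\leq C\theta^k$, which with \eqref{Dmoment} proves the first bound. If $\tau<T$, then $|Z_i^T-1|=\frac12$ for some $i$. Hence $\PP(\tau<T)\leq2^kN\,m(T)$.
\end{proof}

\subsection{The bound on the interaction error}

\begin{thm}\label{interaction}
Under the assumptions of Theorem \ref{main}, let $0\leq\beta<\kappa_*$ and $\alpha>0$. There is an $N_0$, depending only on $\beta$, $\nu$, $\alpha$, $T$ and $C_{\rho_0}$, such that for $N\geq N_0$,
\begin{equation*}
\PP\Big(\max_{i\leq N}\frac1T\int_0^T|D_i^t|^2\,dt>N^{-2\beta}\Big)\leq N^{-\alpha}.
\end{equation*}
\end{thm}
\begin{proof}
Choose $\kappa\in(\beta,\kappa_*)$, then $p$ as above, and then an even $k\geq\frac p{p-1}$ with $(\kappa-\beta)k\geq\alpha+2$. By the inequalities of Markov and Jensen and by Theorem \ref{convergence}, the probability is at most
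\begin{equation*}
\PP(\tau<T)+\sum_{i=1}^N\frac{N^{\beta k}}T\int_0^T\EE\big[\one_{t<\tau}|D_i^t|^k\big]\,dt\leq CN^{1-(\kappa-\beta)k}\leq CN^{-\alpha-1}.
\end{equation*}
Take $N_0=\max\{N_1,C\}$.
\end{proof}

\section{Estimation of the parameter and proof of Theorem \ref{main}}

It remains to recall the standard chi-squared tail bound.

\begin{lem}\label{chi}
For $\gamma\in(0,1)$ one has $\PP\big(|\nu_{K,N}-\nu|>\gamma\nu\big)\leq2e^{-dKM\gamma^2/8}$.
\end{lem}
\begin{proof}
The ratio $\nu_{K,N}/\nu$ is the average of $dKM$ independent copies of $\xi^2$, where $\xi$ is a standard Gaussian variable. For $|s|\leq\frac14$, the inequality $\log(1+x)\geq x-x^2$ at $x=-2s$ gives
\[
\EE e^{s(\xi^2-1)}=e^{-s}(1-2s)^{-1/2}\leq e^{2s^2}.
\]
Markov's inequality with $s=\pm\gamma/4$ bounds each tail by $\exp\big(dKM(\frac{\gamma^2}8-\frac{\gamma^2}4)\big)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
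By Lemma \ref{kernel}(ii), $|b_i^t|\leq C_*+C_{\rho_0}+|D_i^t|$. Theorem \ref{interaction} with $\beta=0$ therefore gives $\PP(\I>\Lambda)\leq N^{-\alpha}$ for $N\geq N_0$. Together with Lemma \ref{chi} and \eqref{split}, this proves \eqref{maineq}.
\end{proof}

\begin{rem}\label{counter}
We show that \eqref{HLLeq} cannot hold with one constant $C_\alpha$ for all $\nu>0$. Take the repulsive kernel with $d=2$, let $T=\Delta t=1$, and let $\rho_0$ be uniform on the unit disc. Equation \eqref{KS} reads $\partial_t\rho+u\cdot\nabla\rho=\nu\Delta\rho-\rho^2$. By the maximum principle its solution is global, and \eqref{bound} holds with $C_{\rho_0}=1/\pi$ for every $\nu$. Since $F$ is odd and $x\cdot F(x)=\frac1{2\pi}$, It\^o's formula gives $\EE|\overline X^t|^2=\frac12+(\frac1{2\pi}+4\nu)t$. Hence
\begin{equation*}
\big(\EE|\overline X^1-\overline X^0|^2\big)^{\frac12}\geq\Big(\frac12+\frac1{2\pi}\Big)^{\frac12}-\Big(\frac12\Big)^{\frac12}>\frac1{10}.
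\end{equation*}
By Lemma \ref{product}, the law of the paths $(X_1,\dots,X_K)$ and that of $K$ independent copies of $\overline X$ differ on any event by at most $\PP(\tau<T)+\EE|Z_1^T\cdots Z_K^T-1|$. For fixed $\nu$ and $K$ this tends to zero as $N\to\infty$, by Theorem \ref{convergence}. The law of large numbers now gives
\[
\lim_{K\to\infty}\liminf_{N\to\infty}\PP\Big(\widehat\nu>\frac1{400}\Big)=1\qquad\text{for every }\nu>0.
\]
In the same limit, \eqref{HLLeq} with $\gamma=\frac12$ would give $\widehat\nu\leq2C_\alpha\nu^{1/2}+\frac32\nu$ with probability tending to one. This is a contradiction for small $\nu$.
\end{rem}

\section{Extension to bounded Lipschitz kernels}

Kernels $F\in W^{1,\infty}(\RR^d)$ are treated in \cite[Theorem 4.1]{HLL} by a second mean-field argument. In view of \eqref{split}, no mean-field limit is needed for them.

\begin{thm}
Let $F\in W^{1,\infty}(\RR^d)$ and $N\geq2$, and let $X$ solve \eqref{particle} with $F$ in place of $F^N$ and arbitrary initial positions. For all $1\leq K\leq N$, $M\geq1$ and $\gamma\in(0,1)$, the estimator \eqref{estimator} satisfies
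\begin{equation*}
\PP\Big(|\widehat\nu-\nu|\leq2\norm F_\infty\,\nu^{\frac12}\Delta t^{\frac12}+\norm F_\infty^2\,\Delta t+\gamma\nu\Big)\geq1-2e^{-\frac{dKM\gamma^2}8}.
\end{equation*}
\end{thm}
\begin{proof}
Here $\I\leq\norm F_\infty$ always holds. Apply \eqref{split} and Lemma \ref{chi}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CP} A.~Ca\~nizares Garc\'ia and P.~Pickl. Microscopic derivation of the Keller--Segel equation in the sub-critical regime. arXiv:1703.04376.

\bibitem{CGH} J.~A. Carrillo, S.~Guo and A.~Holzinger. Propagation of chaos for multi-species moderately interacting particle systems up to Newtonian singularity. arXiv:2501.03087.

\bibitem{CRT} N.~Cazacu, A.~Richard and M.~Toma\v{s}evi\'c. Uniform-in-time propagation of chaos for singular $L^k$ interaction kernels with rates. arXiv:2610.15852.

\bibitem{CHJ} L.~Chen, A.~Holzinger and A.~J\"ungel. Fluctuations around the mean-field limit for attractive Riesz potentials in the moderate regime. arXiv:2405.15128.

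\bibitem{RST} G.~dos Reis, G.~Smith and P.~Tankov. Importance sampling for McKean--Vlasov SDEs. arXiv:1803.09320.

\bibitem{HLL} H.~Huang, J.-G. Liu and J.~Lu. Learning interacting particle systems: diffusion parameter estimation for aggregation equations. arXiv:1802.02267. Numbering refers to the version of October 2018.

\bibitem{Ja} J.-F. Jabir. Rate of propagation of chaos for diffusive stochastic particle systems via Girsanov transformation. arXiv:1907.09096.

\bibitem{JTT} J.-F. Jabir, D.~Talay and M.~Toma\v{s}evi\'c. Mean-field limit of a particle approximation of the one-dimensional parabolic--parabolic Keller--Segel model without smoothing. arXiv:1712.07490.

\bibitem{La} D.~Lacker. On a strong form of propagation of chaos for McKean--Vlasov equations. \emph{Electron. Commun. Probab.}, 23, 2018.

\bibitem{LP} D.~Lazarovici and P.~Pickl. A mean field limit for the Vlasov--Poisson system. \emph{Arch. Ration. Mech. Anal.}, 225:1201--1231, 2017.

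\bibitem{ORT} C.~Olivera, A.~Richard and M.~Toma\v{s}evi\'c. Quantitative particle approximation of nonlinear Fokker--Planck equations with singular kernel. arXiv:2011.00537.

\bibitem{To} M.~Toma\v{s}evi\'c. Propagation of chaos for stochastic particle systems with singular mean-field interaction of $L^q$--$L^p$ type. arXiv:2307.09024.

\end{thebibliography}
\end{document}
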